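# A SQUARE-ROOT LAW FOR THE CONVERGENCE BALLS OF THE GRADIENT AND DAMPED NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\xi$ be a zero of $F\colon\mathbf R^n\to\mathbf R^n$, $n\ge2$. Suppose that in the Euclidean ball of radius $r$ about $\xi$ the Jacobi matrix $J$ is $L$-Lipschitz and $\|J^{-1}\|\le B$. We show that, as $rBL\to\infty$, the best radius of convergence guaranteed by these data for sufficiently small steps is $(2+o(1))\sqrt{r/BL}$ for the gradient method and $(\sqrt8+o(1))\sqrt{r/BL}$ for the damped Newton method. No deterministic method has a constant larger than $\pi$. For $rBL\ge2$ and the step $\theta/\max\|J\|^2$, $0<\theta\le1$, the radius of the gradient method is found up to an absolute factor.

**Introduction.** Măruşter [6] proved the convergence of the Newton and gradient methods by showing that every step brings the iterate nearer to the solution $\xi$. He assumes bounds for the inverse of the Jacobi matrix and for the second derivatives throughout a ball of radius $r$ about $\xi$. In the notation of the abstract, his argument requires $rBL<2$, and it involves no restriction on the condition number of $J$. We ask what the same hypotheses give when $rBL$ is large.

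The earlier results known to us are of two kinds. Local theorems give a radius of order $1/BL$, however large $r$ may be. The radius is $2/(3BL)$ for Newton's method when $J^{-1}$ is bounded at $\xi$ alone [10], and $2/BL$ under uniform bounds [6], [1]. The tangential cone condition [4], when deduced from our hypotheses, leads to the same order. Semilocal theorems, such as those of Polyak [8], Polyak and Tremba [9], and Oymak and Soltanolkotabi [7], need the hypotheses in a ball of radius at least $B\|F(x_0)\|$ about the starting point $x_0$. They guarantee a radius of order $r/(B\max\|J\|)$, which can be arbitrarily small for given $r,B,L$.

We prove that for small steps the true order is $\sqrt{r/BL}$, and we find the leading constant for both methods. The main result is the example of Theorem 4. In it the gradient method starts at a distance $(2+o(1))\sqrt{r/BL}$ from $\xi$, crosses the whole ball, and converges to another solution. This happens for every step admitted in [6]. Theorem 3 shows that the constant $2$ is exact. Examples of long gradient paths, measured against the condition number of a Polyak–Łojasiewicz function, were given in [2]; they do not concern the present class.

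**A substitute for Tricomi's theorem.** We use the Euclidean norm and the corresponding matrix norm, and $D(\xi,r)$ denotes a closed ball. We say that $F$ is *of class $(r,B,L)$ at $\xi$* if $F(\xi)=0$, if $F$ is continuously differentiable near $D(\xi,r)$, and if for all $x,y\in D(\xi,r)$

(i) $J^{-1}(x)$ exists and $\|J^{-1}(x)\|\le B$,

(ii) $\|J(x)-J(y)\|\le L\|x-y\|$.

In [6] the components $f_i$ of $F$ are twice continuously differentiable, and (ii) is replaced by

(ii′) $\sum_k|\partial^2f_i(x)/\partial x^{(j)}\partial x^{(k)}|\le C$ for all $i,j$.

Under (ii′) each Hessian, being symmetric, has norm at most $C$. Hence (ii) holds with $L=\sqrt n\,C$.

We put
$$h=rBL,\qquad M=\max_{D(\xi,r)}\|J\|,\qquad \kappa=BM\ge1,$$
and we assume $h\ge2$. Replacing $F$ by $B^2L\,F(\xi+x/BL)$ reduces everything to the case
$$\xi=0,\qquad B=L=1,\qquad r=h,\qquad M=\kappa. \tag{1}$$
This change multiplies distances by $BL$. It preserves the damped Newton process, and it preserves the gradient process with step $\lambda$ if $\lambda M^2$ is kept fixed. We use (1) in this section and in the proofs of convergence and uniqueness. In the examples it is enough to realise the given value of $h$.

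The next two lemmas rest on the classical continuation of a local inverse along segments; see John [5] and the survey [3].

LEMMA 1. *Let $x,y\in D(0,h)$, and suppose that*
$$m(s)=(1-s)\|x\|+s\|y\|+\tfrac12s(1-s)\|y-x\|^2<h\qquad(0\le s\le1).$$
*Then there is a continuous path $p$ from $x$ to $y$ such that $F(p(s))=(1-s)F(x)+sF(y)$ and $\|p(s)\|\le m(s)$.*

PROOF. Let $z_s=(1-s)x+sy$ and $e_s=(1-s)F(x)+sF(y)-F(z_s)$. Taylor's formula at $z_s$ gives $\|e_s\|\le\frac12s(1-s)\|y-x\|^2$. The matrix $J^{-1}$ is a Lipschitz function in the ball, and the solution of
$$q_s'(t)=J^{-1}(q_s(t))\,e_s,\qquad q_s(0)=z_s,$$
has speed at most $\|e_s\|$. It therefore exists for $0\le t\le1$, stays in $D(0,m(s))$, and depends continuously on $s$. Since $F(q_s(t))=F(z_s)+te_s$ and $e_0=e_1=0$, we may take $p(s)=q_s(1)$. ∎

Call $x$ *accessible* if some continuous path $p$ in the open ball $\|z\|<h$ joins $0$ to $x$ and satisfies $F(p(s))=sF(x)$, $0\le s\le1$. For such a path $p'=J^{-1}(p)F(x)$, so its speed is at most $\|F(x)\|$. Consequently
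$$\|x\|\le\|F(x)\|,\qquad \|p(s)\|\le\tfrac12\bigl(\|x\|+\|F(x)\|\bigr). \tag{2}$$
By Lemma 1, every $x$ with $\|x\|\le\rho<\sqrt{8h}-2$ is accessible, by a path for which
$$\|p(s)\|\le s\rho+\tfrac12s(1-s)\rho^2\le\tfrac18(\rho+2)^2<h. \tag{3}$$

LEMMA 2. *Suppose that a continuous curve $z\colon[0,1]\to D(0,h)$ starts at an accessible point and that $\|z\|+\|F(z)\|<2h$ along it. Then all its points are accessible. In particular, it does not meet the boundary of the ball.*

PROOF. Let $x$ be accessible. If $y$ is near $x$, the solution of $p'=J^{-1}(p)F(y)$, $p(0)=0$, exists in the open ball for $0\le s\le1$ and ends near $x$. Since $F(p(1))=F(y)$ and $F$ is injective near $x$, we have $p(1)=y$. Thus the set of parameters at which the curve is accessible is open.

By (2), the paths belonging to the accessible points of the curve lie in a fixed closed ball of radius less than $h$. They also have a common Lipschitz constant. The Arzelà–Ascoli theorem shows that the same set of parameters is closed, so it is all of $[0,1]$. ∎

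**The damped Newton method.** Without damping, a large value of $r$ is of no help. Indeed, the odd function with $f'(t)=1+\max(0,2-|t|)$ has $B=L=1$ on the whole line, and its Newton map interchanges $2$ and $-2$. We therefore consider the process
$$x_{k+1}=x_k-\lambda J^{-1}(x_k)F(x_k),\qquad 0<\lambda\le1. \tag{4}$$

THEOREM 1. *Let $h\ge2$ and $0<\rho<\sqrt{8h}-2$. There is $\lambda_0>0$, depending only on $h$ and $\rho$, with the following property. If $F$ is of class $(r,B,L)$ at $\xi$, $BL\|x_0-\xi\|\le\rho$ and $\lambda\le\lambda_0$, then the sequence* (4) *stays in $D(\xi,r)$ and converges to $\xi$.*

PROOF. Let $N(x)=J^{-1}(x)F(x)$. As in [6], Taylor's formula gives $\|N(x)-x\|\le\frac12\|x\|^2$. Moreover,
$$N(x)-N(y)=J^{-1}(x)\bigl(F(x)-F(y)\bigr)+J^{-1}(x)\bigl(J(y)-J(x)\bigr)N(y),$$
and the first term differs from $x-y$ by at most $\frac12\|x-y\|^2$. Hence in $D(0,h)$ the field $N$ is bounded by $h+h^2/2$ and has Lipschitz constant at most $1+2h+h^2/2$.

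Let $p$ be the path (3) belonging to $x_0$. Then $x(t)=p(e^{-t})$ solves $x'=-N(x)$, $x(0)=x_0$. This solution stays in $D(0,(\rho+2)^2/8)$, and $\|x(t)\|\le\frac12$ for $t\ge t_1$, where $t_1$ depends only on $\rho$.

The process (4) is Euler's method for this equation. While the iterates stay in $D(0,h)$, its error on $[0,t_1+1]$ is at most $\lambda$ times a constant depending only on $h$ and $\rho$. For small $\lambda_0$ the iterates therefore stay in the ball until one of them has norm at most $1$. From then on
$$\|x_{k+1}\|\le(1-\lambda)\|x_k\|+\tfrac12\lambda\|x_k\|^2\le(1-\lambda/2)\|x_k\|.\qquad∎$$

THEOREM 2. *Let $n\ge2$ and $\sqrt{8h}<\rho\le h$. There are a $C^\infty$ function $F$ of class $(r,B,L)$ at $\xi$ and a point $x_0$ with $BL\|x_0-\xi\|=\rho$ such that, for all sufficiently small $\lambda$, the sequence* (4) *converges to a zero of $F$ outside $D(\xi,r)$.*

PROOF. We use (1) and modify Rosenbrock's parabolic valley. Choose $a>1$ with $u_*=\rho^2/8a>h$. Let $\beta$ be smooth and nondecreasing, with $\beta(u)=0$ for $u\le h$ and $\beta(u_*)=\rho/2$. Put
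$$F(u,v)=\bigl(au+\tfrac12v^2-\tfrac12\rho\beta(u),\ A(v-\beta(u))\bigr).$$
In $D(0,h)$ we have $F=(au+v^2/2,Av)$. So (ii) holds with $L=1$, and (i) holds with $B=1$ when $A$ is large.

On the arc $u=v(\rho-v)/2a$, $\rho/2\le v\le\rho$, we find
$$F=(v-\beta(u))\,(\rho/2,A),\qquad \det J=A\bigl(a+(v-\rho/2)\beta'(u)\bigr)>0.$$
As $v$ decreases from $\rho$ to $\rho/2$, the factor $v-\beta(u)$ decreases strictly from $\rho$ to $0$. The arc is therefore the trajectory of $x'=-N(x)$ from $x_0=(0,\rho)$ to the nonsingular zero $(u_*,\rho/2)$. The last paragraph of the preceding proof, applied near this arc and in a small ball about its end, shows that (4) converges to this zero for small $\lambda$. For $n>2$ we append the components $f_i=x^{(i)}$, $i\ge3$. ∎

Thus the optimal radius for small $\lambda$ lies between $(\sqrt{8h}-2)/BL$ and $\sqrt{8h}/BL$.

**The gradient method.** We now take the steps admitted in [6]:
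$$x_{k+1}=Tx_k,\qquad Tx=x-\lambda J^T(x)F(x),\qquad \lambda=\theta/M^2,\quad 0<\theta\le1. \tag{5}$$

THEOREM 3. *Let $F$ be of class $(r,B,L)$ at $\xi$, with $h\ge2$, and let $g=\sqrt{1+4h}-1$. If*
$$BL\|x_0-\xi\|<\frac{(2-\theta)g}{2+\theta g/\kappa}, \tag{6}$$
*then the sequence* (5) *stays in $D(\xi,r)$ and converges to $\xi$.*

PROOF. We may assume $\rho=\|x_0\|>0$. Put $\omega=1-\frac12\theta(1+\rho/\kappa)$. Condition (6) says that $\rho<\omega g$; in particular $0<\omega<1-\theta/2$. Since $g+g^2/2=2h$ and $g\ge2$, we also have $g\le\sqrt{8h}-2\le h$.

Let $x\in D(0,h)$, and write $\phi=\|F(x)\|$ and $d=J^T(x)F(x)$. Then $\phi\le\|d\|\le\kappa\phi$. Since $\|J(x)x-F(x)\|\le\frac12\|x\|^2$, expansion of the square gives
$$\|Tx\|^2\le\|x\|^2-\lambda\phi\bigl((2-\theta)\phi-\|x\|^2\bigr). \tag{7}$$

Suppose next that $0<\phi\le\kappa\rho$, that $0\le\tau\le\lambda$, and that $z=x-\tau d$ lies in the ball. From
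$$\|F(x)-\tau J(x)d\|^2\le\phi^2-\tau(2-\theta)\|d\|^2$$
and Taylor's formula we get
$$\|F(z)\|\le\phi-\frac{\tau\|d\|^2}{\phi}\Bigl(1-\frac\theta2-\frac{\tau\phi}2\Bigr).$$
Here $\tau\phi\le\theta\rho/\kappa$ and $\|d\|\ge\phi$, so
$$\|F(z)\|\le\|F(x)\|-\omega\|z-x\|. \tag{8}$$
This is trivially true also when $\phi=0$. Since $\|F(x_0)\|\le\kappa\rho$, it follows by induction that, while the iterates stay in the ball, (8) applies to each step and
$$\|F(x_{k+1})\|\le(1-\omega\lambda)\|F(x_k)\|. \tag{9}$$

As long as $\|F(x_k)\|\ge\rho^2/2\omega$, inequality (7) gives $\|x_{k+1}\|\le\|x_k\|\le\rho$. By (9) there is therefore an index $m$ with
$$\|x_m\|\le\rho,\qquad\|F(x_m)\|<\rho^2/2\omega.$$
The point $x_m$ is accessible by (3). For $V(x)=\|x\|+\|F(x)\|/\omega$ we have $V(x_m)<g+g^2/2=2h$.

Follow the polygon $x_m,x_{m+1},\dots$. By (8), $V\le V(x_m)$ on it up to and including its first point on the boundary of the ball, if there is one. Lemma 2 shows that there is no such point and that all $x_k$, $k\ge m$, are accessible. By (2) and (9), $\|x_k\|\le\|F(x_k)\|\to0$. ∎

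REMARK. The right side of (6) tends to $g$ as $\theta\to0$, uniformly in $\kappa$. For $h=2$ we have $g=2$, the constant of [6]. A potential combining distance and residual is used in [7] from the first step, and this brings in the condition number. Here (7) first lowers the residual to a level independent of it.

**Examples for the gradient method.** Fix $0<\varepsilon\le1/10$ and let $c=(0,1)$. Let $\chi\colon\mathbf R\to[0,1]$ be smooth, with $\chi(X)=0$ for $X\le-\varepsilon$ and $\chi(X)=1$ for $X\ge0$. Let $\sigma$ be a smooth odd nondecreasing function whose derivative has compact support. Let $\gamma$ be a smooth periodic plane curve such that
$$\gamma(0)=0,\qquad\|\gamma'\|\le1,\qquad\det(\gamma-c,\gamma')\ge1-\varepsilon. \tag{10}$$
We define
$$t=\varepsilon^2Y+\chi(X)\sigma(Y),\qquad\Phi(X,Y)=Xc+(1-X)\gamma(t),$$
$$F(u,v)=H\,\Phi\bigl(u/H,\ v/\sqrt H\bigr). \tag{11}$$
Then $F$ is smooth in the whole plane and $F(0)=0$.

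LEMMA 3. *Suppose that $\|\Phi_{YY}\|\le(1+\varepsilon)^2$ for $|X|\le1-\varepsilon$. Then, for all large $H$, conditions* (i) *and* (ii) *hold in the strip $|u|\le(1-\varepsilon)H$ with $B=L=1+3\varepsilon$.*

PROOF. For $|X|\le1-\varepsilon$ the first and second derivatives of $\Phi$ are bounded. We have
$$\Phi_X=c-\gamma+(1-X)t_X\gamma',\qquad\Phi_Y=(1-X)t_Y\gamma',\qquad t_Y\ge\varepsilon^2.$$
By (10), $\|\Phi_Y\|$ is bounded away from zero and $|\det(\Phi_X,\Phi_Y)|\ge(1-\varepsilon)\|\Phi_Y\|$. The columns of the $2\times2$ matrix $J$ are $\Phi_X$ and $\sqrt H\,\Phi_Y$. Hence, uniformly in the strip,
$$\|J^{-1}\|=\frac{\|J\|}{|\det J|}\le\frac1{1-\varepsilon}+O(H^{-1/2}).$$
Finally, $F_{uu}=O(H^{-1})$, $F_{uv}=O(H^{-1/2})$ and $F_{vv}=\Phi_{YY}$. ∎

We take $r=(1-\varepsilon)H$. Then $h=(1+3\varepsilon)^2(1-\varepsilon)H$ assumes all large values, and
$$BL\,\|(0,Y\sqrt H)\|=\frac{1+3\varepsilon}{\sqrt{1-\varepsilon}}\,|Y|\sqrt h. \tag{12}$$

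THEOREM 4. *Let $n\ge2$ and $\delta>0$. If $h\ge h_0(n,\delta)$, there are a $C^\infty$ function $F$ of class $(r,B,L)$ at $\xi$ and a point $x_0$ with*
$$\|x_0-\xi\|\le(2+\delta)\sqrt{r/BL}$$
*such that, for every $\theta\in(0,1]$, the sequence* (5) *converges to a zero of $F$ outside $D(\xi,r)$. In this ball $F$ also satisfies* (ii′) *with $C=L/\sqrt n$.*

PROOF. We first treat the plane. Put $a=2+2\varepsilon$ and $t_0=a+3\varepsilon^3$.

*The curve.* It will be close to the boundary of a half-disc of radius $2$. Let
$$P_0=\{z:\ \|z+\varepsilon c\|\le R,\ \ \varepsilon^3\le z^{(2)}\le2-\varepsilon^3\},$$
where $R$ is chosen so that the lower corners of $P_0$ are $(\pm(a+\varepsilon^3),\varepsilon^3)$. Thus $a<R<2.21$. Let $P$ be the closed $\varepsilon^3$-neighbourhood of $P_0$. It is convex and $D(c,1)\subset P\subset D(0,3)$. Parametrise its boundary counterclockwise by arc length, as $\gamma_0$, with $\gamma_0(0)=0$. Then $\gamma_0'$ has Lipschitz constant $\varepsilon^{-3}$. Also $\det(\gamma_0-c,\gamma_0')\ge1$, because this determinant is the distance from $c$ to the tangent.

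Starting from $0$, the curve describes in turn:

- a horizontal segment of length $a+\varepsilon^3$;
- an arc of radius $\varepsilon^3$ and length less than $2\varepsilon^3$;
- an arc with centre $-\varepsilon c$, which contains $\gamma_0(t_0)$;
- a second arc of radius $\varepsilon^3$;
- a horizontal segment with midpoint $(0,2)$, reached at a parameter $t_*$.

The half-length of the last segment exceeds $(a^2-(2+\varepsilon)^2)^{1/2}>2\varepsilon$. On the third and fourth pieces $\langle\gamma_0+\varepsilon c,\gamma_0'\rangle\le0$, and $\langle c,\gamma_0'\rangle>0$ until the last segment is reached. On that segment $\langle\gamma_0,\gamma_0'\rangle=t-t_*$. Hence on $[t_0,t_*)$ we have $\langle\gamma_0,\gamma_0'\rangle<0$, and so $\|\gamma_0\|\ge2$ there.

Let $\gamma$ be the convolution of $\gamma_0$ with a smooth even probability density of sufficiently small support. Convolution preserves affine pieces away from their ends, and it approximates $\gamma_0$ in $C^1$. Thus $\gamma$ satisfies (10) and

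(a) $\|\gamma\|\le3$ and $\|\gamma''\|\le\varepsilon^{-3}$;

(b) $\gamma(t)=(t,0)$ for $|t|\le a$, and $\gamma(t)=(t_*-t,2)$ for $|t-t_*|\le\varepsilon$;

(c) $\langle\gamma,\gamma'\rangle<0<\langle\gamma,\gamma-c\rangle$ on $[t_0,t_*-\varepsilon]$.

*The function.* Choose $\sigma$ so that $|\sigma''|\le1$ and $\sigma(Y)=(1-\varepsilon^2)a$ for $Y\ge a$. For $\sigma'$ one may take a smoothing of $\max(0,b-|Y|)$, where $b^2=2(1-\varepsilon^2)a<a^2$. Define $F$ by (11), and let $|X|\le1-\varepsilon$. If $|Y|\le a$, then $|t|\le a$, and by (b)
$$\Phi_{YY}=\bigl((1-X)\chi(X)\sigma''(Y),\,0\bigr),\qquad\|\Phi_{YY}\|\le1+\varepsilon. \tag{13}$$
If $|Y|\ge a$, then by (a)
$$\|\Phi_{YY}\|=(1-X)\varepsilon^4\|\gamma''\|\le2\varepsilon. \tag{14}$$
So Lemma 3 applies. For large $H$ the point $(0,a\sqrt H)$ lies in $D(0,r)$, and its image is $(aH,0)$. Hence $M\ge\sqrt H$, and every step in (5) satisfies $\lambda H\le1$.

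*The iterates.* In the quadrant $X\ge0$, $Y\ge a$ we use the coordinates
$$\mu=1-X,\qquad t=a+\varepsilon^2(Y-a).$$
There $\Phi=c+\mu(\gamma(t)-c)$, and one step of (5) reads
$$\mu^+=\mu-\lambda\langle\Phi,\gamma-c\rangle,\qquad t^+=t-\lambda H\varepsilon^4\mu\langle\Phi,\gamma'\rangle. \tag{15}$$
We start from $x_0=(0,(2+5\varepsilon)\sqrt H)$, that is, from $\mu=1$, $t=t_0$. By (12), this point is at the required distance if $\varepsilon$ is small enough.

By (a), (c) and compactness, there is $\alpha\in(0,1)$, independent of $H$ and $\lambda$, such that
$$\alpha\le-\mu\langle\Phi,\gamma'\rangle\le3,\qquad0\le\langle\Phi,\gamma-c\rangle\le12$$
in the rectangle $1-\alpha\le\mu\le1$, $t_0\le t\le t_*-\varepsilon$. A step from this rectangle raises $t$ by an amount between $\lambda H\varepsilon^4\alpha$ and $3\varepsilon^4<\varepsilon$. It does not raise $\mu$, and it lowers $\mu$ by at most $12/(H\varepsilon^4\alpha)$ times that amount. If $H\ge12t_*/(\varepsilon^4\alpha^2)$, the total decrease of $\mu$ during such steps is at most $\alpha$. After finitely many steps we therefore have $0<\mu\le1$ and $t_*-\varepsilon<t<t_*$.

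Put $w=t_*-t$. For $\mu\le1$ and $0\le w\le\varepsilon$, property (b) gives $\Phi=(\mu w,1+\mu)$, and (15) becomes
$$\mu^+=\bigl(1-\lambda(1+w^2)\bigr)\mu-\lambda,\qquad w^+=(1-\lambda H\varepsilon^4\mu^2)\,w.$$
For $H\ge2$ the number $\mu^+$ is a convex combination of $\mu$ and $-1/(1+w^2)$. So the rectangle $|\mu|\le1$, $0\le w\le\varepsilon$ is invariant, and in it $w_k$ decreases to a limit $w_\infty$. The first recursion, whose coefficient lies in $[0,1-\lambda]$, gives $\mu_k\to-1/(1+w_\infty^2)\ne0$. The second then gives $w_\infty=0$. Thus $(\mu_k,w_k)\to(-1,0)$. This limit is a zero of $F$ with $u=2H>r$.

*The dimension and condition* (ii′). We append the components $f_i=x^{(i)}$, $3\le i\le n$, and put $x_0^{(i)}=0$ for these $i$. We then multiply $F$ by an orthogonal matrix taking $(1,0,\dots,0)$ to $n^{-1/2}(1,\dots,1)$. This changes neither $B,L,M$ nor the process (5). By (13) and (14), the sums in (ii′) are now at most
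$$\max\{(1+\varepsilon)/\sqrt n,\ 2\varepsilon\}+O(H^{-1/2}).$$
This is less than $L/\sqrt n$ if $2\varepsilon\le1/\sqrt n$ and $H$ is large. ∎

The loss in (6) when $\theta$ is not small is also unavoidable.

THEOREM 5. *There is an absolute constant $K$ with the following property. If $n\ge2$, $0<\theta\le1$ and $h\ge K/\theta$, there are a $C^\infty$ function $F$ with $F(\xi)=0$, satisfying* (i) *and* (ii) *in all of $\mathbf R^n$, and a point $x_0$ with $BL\|x_0-\xi\|=K/\theta$, for which the sequence* (5) *tends to infinity.*

PROOF. As before, it suffices to treat the plane, which we identify with $\mathbf C$. Fix a smooth function $\psi$ equal to $\pi$ near $0$ and to $0$ on $[1/3,\infty)$. The map $W(z)=e^{i\psi(|z|)}z$ is a diffeomorphism. Let $B_0$, $M_0$, $L_0$ be the maxima of the norms of $(W')^{-1}$, $W'$, $W''$, the derivatives being taken in the real sense.

Put $\lambda=\theta/M_0^2\le1$ and $x_k=(1+\lambda)^k/\lambda$. The discs $D(x_k,1/3)$ are disjoint and do not contain $0$. Define $F(z)=x_k+W(z-x_k)$ in the $k$th disc and $F(z)=z$ elsewhere. Then (i) and (ii) hold everywhere with the constants $B_0,L_0$. Since $\|W'(z)\|$ depends only on $|z|$, we have $M=M_0$ whenever $r\ge x_0$. Finally $F(x_k)=x_k$ and $J(x_k)=-I$, so $Tx_k=x_{k+1}$. We may take $K=B_0L_0M_0^2$. ∎

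Let $\rho_n(h,\theta)$ be the supremum of the numbers $\rho\le h$ such that (5) converges to $\xi$ whenever $F\colon\mathbf R^n\to\mathbf R^n$ is of class $(r,B,L)$ at $\xi$ and $BL\|x_0-\xi\|\le\rho$.

COROLLARY 1. *There is an absolute constant $K'$ such that, for $n\ge2$, $h\ge2$ and $0<\theta\le1$,*
$$\tfrac13\min\{\sqrt h,1/\theta\}\le\rho_n(h,\theta)\le K'\min\{\sqrt h,1/\theta\}.$$
*Moreover, $\rho_n(h,\theta)/\sqrt h\to2$ if $h\to\infty$ and $\theta\sqrt h\to0$.*

PROOF. Theorem 3 gives $\rho_n\ge(2-\theta)g/(2+\theta g)\ge1/(2/g+\theta)$. Here $g\ge\sqrt h$ and $g/\sqrt h\to2$. Appending coordinates shows that $\rho_n\le\rho_2$. By Theorem 4, $\rho_2\le(2+\delta)\sqrt h$ for $h\ge h_0(2,\delta)$, while for smaller $h$ we have $\rho_2\le h\le\sqrt{h_0h}$. Theorem 5, together with $\rho_2\le h$, gives $\rho_2\le K/\theta$. ∎

Since the function of Theorem 4 satisfies (ii′), Theorems 3 and 4 also answer the question in the terms of [6].

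COROLLARY 2. *Fix $n\ge2$. Under conditions* (i) *and* (ii′) *in $D(\xi,r)$, the best guaranteed radius of convergence of the gradient method with sufficiently small steps is $(2+o(1))\,n^{-1/4}\sqrt{r/BC}$ as $rBC\to\infty$.*

The radius furnished by [6, Corollary 3] under the same conditions is $2/(n^{3/2}BC)$.

**Uniqueness and arbitrary methods.** The square root cannot be avoided by a change of method, because it also governs the distance to a second solution.

THEOREM 6. *If $F$ is of class $(r,B,L)$ at $\xi$, it has no zero $\zeta\ne\xi$ with $BL\|\zeta-\xi\|<\sqrt{32h}-12$. If $n\ge2$, $\delta>0$ and $h$ is large enough, there is a $C^\infty$ function which is of class $(r,B,L)$ at each of two distinct points $\xi,\zeta$ with $BL\|\zeta-\xi\|\le(2\pi+\delta)\sqrt h$.*

PROOF. Assume (1), and let $F(\zeta)=0$ with $\rho=\|\zeta\|<\sqrt{32h}-12$. Apply Lemma 1 to the pairs $(0,\zeta/2)$ and $(\zeta,\zeta/2)$. In both cases
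$$m(s)\le\rho-\tfrac12s\rho+\tfrac18s(1-s)\rho^2\le\tfrac1{32}(\rho^2+24\rho+16)<h.$$
Both paths solve $p'=J^{-1}(p)F(\zeta/2)$, and both end at $\zeta/2$. They coincide, so $\zeta=0$.

For the example, take $\gamma(t)=(\sin t,1-\cos t)$ in (11). Choose $\sigma$ so that $0\le\sigma'\le1-\varepsilon^2$ and $|\sigma''|\le\varepsilon$, with $\sigma'=1-\varepsilon^2$ on $[-2\pi,2\pi]$. For $|X|\le1-\varepsilon$ we have
$$\|\Phi_{YY}\|\le(1-X)(t_Y^2+|t_{YY}|).$$
This is at most $(1+\varepsilon)^2$ if $X\ge-\varepsilon$, and at most $2\varepsilon^4$ otherwise. So Lemma 3 applies. The points $\xi=0$ and $\zeta=(0,2\pi\sqrt H)$ are zeros of $F$, and the strip contains the balls of radius $r$ about both. It remains to use (12) with small $\varepsilon$, and to append coordinates if $n>2$. ∎

A method started at $(\xi+\zeta)/2$ cannot converge to both points. This gives

COROLLARY 3. *Let $n\ge2$. No method whose iterates are determined by $F$, $x_0$, $r$, $B$ and $L$ has, for all functions of class $(r,B,L)$, a radius of convergence greater than $(\pi+o(1))\sqrt{r/BL}$ as $h\to\infty$.*

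REMARK. By Theorem 1, the damped Newton method is asymptotically within the factor $\pi/\sqrt8<1.12$ of every such method. We do not know the best constant for arbitrary methods, which lies between $\sqrt8$ and $\pi$.
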